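\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}

\title[Szeg\H{o}--Weinberger inequality for power weights]{The Szeg\H{o}--Weinberger inequality for power weights\\ without symmetry assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine all $N\ge2$ and $\alpha>-N$ for which the centered ball maximizes the first nonzero Neumann eigenvalue with weight $|x|^\alpha$ among all domains in $\R^N$ of given weighted measure. For $N\le4$ this happens exactly when $\alpha\le0$. For $N\ge5$ one must also exclude an interval $(1-N,\alpha_N)$, in which spherical shells do better. For $\alpha>0$ the eigenvalue is unbounded, even among domains containing the origin. This solves a problem of Brock, Chiacchio, Croce and Mercaldo.

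\medskip
\noindent{\sl Key words: Neumann eigenvalue, power weight, isoperimetric inequality, Bessel functions, harmonic coordinates}

\noindent{\sl Mathematics Subject Classification: 35P15, 49R05, 49Q10}
\end{abstract}
\maketitle

\section{Introduction}

This paper deals with a shape optimization problem for the Neumann eigenvalues of the operator $-|x|^{-\alpha}\operatorname{div}(|x|^\alpha\nabla\,\cdot\,)$. Let $N\ge2$ and $\alpha>-N$. By a \emph{domain} we mean a bounded, connected, open set $\Omega\subset\R^N$ with Lipschitz boundary. Put $dm=|x|^\alpha dx$, and let $\Omega^\sharp$ be the ball centered at the origin with $m(\Omega^\sharp)=m(\Omega)$. We denote by $\mu_{1,\alpha}(\Omega)\le\mu_{2,\alpha}(\Omega)\le\dots$ the min-max values of
\[
\frac{\int_\Omega|\nabla u|^2\,dm}{\int_\Omega u^2\,dm}\qquad\text{under the constraint}\qquad\int_\Omega u\,dm=0 ,
\]
where $u\in W^{1,2}_{loc}(\Omega\setminus\{0\})$ and $u,|\nabla u|\in L^2(\Omega,m)$. For $|\alpha|<N$ this is the usual weighted Sobolev space. The question is whether
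\begin{equation}\label{SW}
\mu_{1,\alpha}(\Omega)\le\mu_{1,\alpha}(\Omega^\sharp).
\end{equation}

For $\alpha=0$ this is the theorem of Szeg\H{o} \cite{S} and Weinberger \cite{W}. Brock, Chiacchio, Croce and Mercaldo \cite[Theorem 1.5]{BCCM} proved \eqref{SW} when $0<\alpha<N$, $0\in\Omega$ and $\Omega=-\Omega$. They left open whether the symmetry can be dropped, and they observed numerically that the monotonicity behind their proof is lost for $\alpha<0$.

Central symmetry is also assumed in \cite{CdB}, \cite{C1} and \cite{SWZ} for Gaussian and log-concave weights, and in \cite{BC} for Steklov problems with power weights. Recently Chiacchio \cite{C2} removed it for the Gaussian weight, also obtaining the inequality for the harmonic mean and quadratic stability. For the first eigenvalue he translates Weinberger's trial functions and uses that their energy density decreases with the distance from their center. For the weight $|x|^\alpha$ with $\alpha<0$ that density vanishes at the center, so the argument does not carry over.

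To state our results, we denote by $j_{\nu,i}$ the positive zeros of the Bessel function $J_\nu$, and we set
\begin{equation}\label{ups}
\begin{gathered}
n=N+\alpha,\qquad k=N-1,\qquad \tau=j_{n/2,1}^2,\\
\upsilon=\min_f\frac{\int_0^1(f'^2+kr^{-2}f^2)\,r^{n-1}dr}{\int_0^1f^2r^{n-1}dr}.
\end{gathered}
\end{equation}
Then $\tau$ is the first nonzero radial eigenvalue of the unit ball, and $\upsilon$ is the first nonradial one. Define
\[
I_N=\{\alpha>1-N:\ \tau<\upsilon\}.
\]
We will see in Lemma \ref{threshold} that $I_N$ is empty for $N\le4$. For $N\ge5$ we have $I_N=(1-N,\alpha_N)$, where $\alpha_N<0$ is the only exponent for which $\tau=\upsilon$. Our main result is the following.

\begin{theorem}\label{main}
Let $N\ge2$ and $\alpha>-N$. Inequality \eqref{SW} holds for every domain if and only if $\alpha\le0$ and $\alpha\notin I_N$. More precisely:
\begin{enumerate}
\item[(i)] If $\alpha<0$ and $\alpha\notin I_N$, then \eqref{SW} holds for every domain. Equality holds only for $\Omega=\Omega^\sharp$, unless $N\ge5$ and $\alpha=1-N$. In that case the only other maximizers are centered spherical shells, and all such shells with a small enough ratio of radii are maximizers.
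\item[(ii)] If $\alpha\in I_N$, then \eqref{SW} fails for every centered spherical shell with a small enough ratio of inner to outer radius.
\item[(iii)] If $\alpha>0$, then for every $V>0$
\[
\sup\{\mu_{1,\alpha}(\Omega):\ 0\in\Omega,\ m(\Omega)=V\}=+\infty .
\]
\end{enumerate}
\end{theorem}

Part (iii) answers the question of \cite{BCCM} in the negative. The main work lies in part (i), which needs neither symmetry nor any condition on the position of the origin. If $|x|^\alpha$ is superharmonic, translated trial functions suffice. For $\alpha<2-N$, which includes all negative exponents in the plane, we translate them in the coordinates $|x|^{s-1}x$ instead, with $s$ chosen so that these coordinates are harmonic for the weighted operator. The same functions occur in \cite{BC} as Steklov eigenfunctions of the ball.

The proof also gives a quantitative inequality, in the spirit of \cite{BP} and \cite{C2}.

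\begin{theorem}\label{stab}
Let $\alpha<0$ and $\upsilon\le\tau$. This covers $1-N\le\alpha<0$ if $N\le4$, and $\alpha_N\le\alpha<0$ if $N\ge5$. There is $c=c(N,\alpha)>0$ such that, for every domain $\Omega$,
\[
\mu_{1,\alpha}(\Omega)\le\mu_{1,\alpha}(\Omega^\sharp)\left[1-c\left(\frac{m(\Omega\triangle\Omega^\sharp)}{m(\Omega)}\right)^2\right].
\]
\end{theorem}

Finally, for positive exponents, where some hypothesis on $\Omega$ is necessary, the inequality of \cite{BCCM} can be strengthened as follows.

\begin{theorem}\label{harm}
Let $\alpha>0$, and let the domain $\Omega$ be invariant under a group of orthogonal maps whose only common fixed point is the origin. Then
\[
\sum_{j=1}^N\frac1{\mu_{j,\alpha}(\Omega)}\ge\frac N{\mu_{1,\alpha}(\Omega^\sharp)},
\]
with equality only if $\Omega=\Omega^\sharp$.
\end{theorem}

Here the method is not new. It is the matrix argument of He, Li and Tang \cite{HLT}, which was applied to smooth radial weights in \cite{C1} and \cite{SWZ}. Theorems \ref{main} and \ref{harm} together show that \eqref{SW} holds for all centrally symmetric domains if and only if $\alpha\notin I_N$.

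The paper is organized as follows. Section 2 collects facts about balls. Section 3 contains the key estimate for the trial functions. In Section 4 we prove Theorem \ref{stab} and the inequality in Theorem \ref{main}(i). Section 5 treats the shells and the other counterexamples, and Theorem \ref{harm} is proved in Section 6.

\section{Preliminaries}

We write $r=|x|$ and $\theta=x/r$. We denote by $B_R(a)$ the ball of radius $R$ and center $a$, and we put $B_R=B_R(0)$ and $B=B_1$. \emph{Volume and surface measures are always divided by the area of the unit sphere}, so that $m(B)=1/n$. Under a dilation by a factor $\ell$, the eigenvalues are multiplied by $\ell^{-2}$ and $m$ by $\ell^n$. Hence we may assume $\Omega^\sharp=B$ whenever convenient.

\subsection{Eigenvalues of the ball}

Expansion in spherical harmonics gives
\[
\mu_{1,\alpha}(B)=\min\{\upsilon,\tau\}.
\]
Indeed, the modes of positive degree contribute $\upsilon$. Radial eigenfunctions satisfy the natural condition $r^{n-1}h'(r)\to0$ as $r\to0$, so the first nonconstant one is given by
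\begin{equation}\label{h}
h(r)=r^{1-n/2}J_{n/2-1}(\sqrt\tau\,r),\qquad h'(r)=-\sqrt\tau\,r^{1-n/2}J_{n/2}(\sqrt\tau\,r).
\end{equation}

Let $g>0$ be the minimizer in \eqref{ups} with $g(1)=1$, extended by $1$ for $r>1$. It solves
\begin{equation}\label{ode}
g''+\frac{n-1}rg'+\Big(\upsilon-\frac k{r^2}\Big)g=0\ \text{ in }(0,1),\qquad g'(1)=0 .
\end{equation}
Let $s$ be the positive root of
\begin{equation}\label{s}
s(s+n-2)=k,
\end{equation}
and put $\Lambda=\upsilon-k$. Note that $s>1$ if $\alpha<0$, and $s<1$ if $\alpha>0$.

\begin{lemma}\label{profile}
The function $S(r)=rg'(r)/(sg(r))$ decreases from $1$ to $0$ on $(0,1]$, and
\begin{equation}\label{S}
1-r^2\le S(r)\le\frac\Lambda{2s}(1-r^2).
\end{equation}
In particular $\Lambda\ge2s$, $g$ is increasing on $(0,1)$, and $g/r^s$ is decreasing. Moreover $g/r^s$ is bounded, and
\begin{equation}\label{mass}
\int_0^1g^2r^{n-1}dr=\frac\Lambda{2\upsilon}.
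\end{equation}
\end{lemma}

\begin{proof}
Since $g$ has finite energy, it is a multiple of $r^{1-n/2}J_\nu(\sqrt\upsilon\,r)$ with $\nu=s+n/2-1$. Since $g>0$, we have $\upsilon<j_{\nu,1}^2$. The product formula for $J_\nu$ (see \cite{Wat}) shows that $g/r^s$ is bounded and that
\begin{equation}\label{prod}
S(r)=1-\frac2s\sum_{i\ge1}\frac{\upsilon r^2}{j_{\nu,i}^2-\upsilon r^2}.
\end{equation}
Thus $S$ is a decreasing concave function of $r^2$. At $r^2=1$ it vanishes, with slope $g''(1)/(2s)=-\Lambda/(2s)$. It lies above its chord and below this tangent, which is \eqref{S}. To get \eqref{mass}, multiply \eqref{ode} by $r^{n-1}\big(2rg'+(n-2)g\big)$ and integrate.
\end{proof}

\begin{lemma}\label{threshold}
If $N\le4$, then $\upsilon<\tau$ for all $n\ge1$. If $N\ge5$, there is $\alpha_N\in(1-N,0)$ such that $\tau-\upsilon$ has the sign of $\alpha-\alpha_N$.
\end{lemma}

\begin{proof}
Fix $k$. The number $\tau$ is continuous and strictly increasing in $n$ (see \cite{Wat}). The number $\upsilon$ is continuous in $n$, since it is the unique root in $(0,j_{\nu,1}^2)$ of the right-hand side of \eqref{prod} at $r=1$.

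It is also strictly decreasing. Indeed, if $\tilde n>n$, then \eqref{ode} and $g'>0$ give
\[
-g''-\frac{\tilde n-1}rg'+\frac k{r^2}g<\upsilon g\quad\text{in }(0,1),
\]
and we integrate this against $gr^{\tilde n-1}$. For $n=N$ it is classical that $\upsilon<\tau$. It remains to consider $n=1$, where $\tau=\pi^2$.

If $k\le3$, the test function $2r^2-r^4$ gives
\[
\upsilon\le\frac{3(128+71k)}{107}\le\frac{1023}{107}<\pi^2 .
\]
If $k\ge4$, then $k=s(s-1)$ with $s>5/2$. Put $w=\pi/2$ and $\psi=\sin^s(wr)$. The function $w^2\sin^{-2}(wr)-r^{-2}$ increases on $(0,1]$, so it is at most $w^2-1$. Hence
\[
-\psi''+\frac k{r^2}\psi=\Big(s^2w^2-\frac{kw^2}{\sin^2(wr)}+\frac k{r^2}\Big)\psi\ge(k+sw^2)\psi .
\]
Since $\psi'(1)=0$, integration against $g$ yields $\upsilon\ge k+sw^2>4+5\pi^2/8>\pi^2$.
\end{proof}

\begin{remark}
For $N=2$ and $\alpha\to-2$ we have $\tau\to j_{0,1}^2=5.78\ldots$, whereas $\upsilon\ge1+2s\to3+2\sqrt2=5.82\ldots$. So the first nonconstant eigenfunction of the disk is radial for $\alpha$ close to $-2$, and Theorem 1.3 in the arXiv version of \cite{BCCM} needs a restriction on $\alpha$. We do not use that theorem.
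\end{remark}

\subsection{Weighted measure of translated balls}

For $0<q<2$ and $b\ge0$ define
\[
\phi_q(b)=\frac1q-\int_{B_1(be_1)}|y|^{q-N}dy .
\]
By scaling,
\begin{equation}\label{scal}
\int_{B_u(a)}|y|^{q-N}dy=\frac{u^q}q-u^q\phi_q(|a|/u).
\end{equation}

\begin{lemma}\label{balls}
The function $\phi_q(b)$ is nonnegative, nondecreasing in $b$ and nonincreasing in $q$. Moreover
\begin{equation}\label{philow}
\phi_q(b)\ge\frac{N-q}{2N}\,b^2\quad(0\le b\le1),\qquad\phi_q(1)\ge\frac{N-q}{2Nq}.
\end{equation}
\end{lemma}

\begin{proof}
On each line parallel to $e_1$ the integrand is even and decreasing in $|y_1|$. This gives the monotonicity in $b$, and $\phi_q(0)=0$. The monotonicity in $q$ follows from
\[
\phi_q(b)=\int_{B\setminus B_1(be_1)}|y|^{q-N}dy-\int_{B_1(be_1)\setminus B}|y|^{q-N}dy .
\]

For $b<1$, let $\mathfrak m(b)$ be the mean of $|y|^{q-N}$ over $\partial B_1(be_1)$. It equals the mean over $\partial B_b(e_1)$. Since $|y|^{q-N}$ is subharmonic away from the origin, $\mathfrak m'\ge0$ and $\mathfrak m\ge1$. For $|a|<1$ the divergence theorem gives
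\[
\Delta_a\phi_q(|a|)=-\frac{d}{du}\Big|_{u=1}u^{q-N}\mathfrak m(|a|/u)\ge N-q ,
\]
and the first bound in \eqref{philow} follows.

Next, polar coordinates give $q\phi_q(1)=1-\int_{\{\theta_1>0\}}(2\theta_1)^q\,d\theta$. The last integral is convex in $q$. It equals $1/2$ at $q=0$ and $1$ at $q=N$, so it is at most $\frac12+\frac q{2N}$.
\end{proof}

\section{Translated trial functions for $\alpha<0$}

In this section we assume that $\alpha<0$ and $\upsilon\le\tau$. We define a family of locally Lipschitz maps $F_a:\R^N\to\R^N$, $a\in\R^N$. If $n\ge2$, we put $T(x)=x$ and $p=g$. If $n<2$, we put $T(x)=|x|^{s-1}x$ and $p(\rho)=g(\rho^{1/s})$. In both cases
\[
F_a(x)=p(\rho)\,\omega,\qquad\text{where}\quad\rho=|T(x)-a|,\quad\omega=\frac{T(x)-a}\rho .
\]
In particular $F_0=g(r)\theta$. Let
\[
H_a=|\nabla F_a|^2-\upsilon|F_a|^2+\Lambda,\qquad\Phi(a)=\int_{\R^N}(H_a)_+\,dm .
\]
The function
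\[
H_0=g'^2+k(r^{-2}-1)g^2+\Lambda(1-g^2)
\]
is positive for $r<1$ and negative for $r>1$. The components of $F_0$ are eigenfunctions in $B$ with eigenvalue $\upsilon$, so
\begin{equation}\label{Phi0}
\Phi(0)=\Lambda\,m(B).
\end{equation}
The aim of this section is to prove the following estimate.

\begin{proposition}\label{key}
There is $c=c(N,\alpha)>0$ such that $\Phi(a)\le\Phi(0)-c\min\{|a|^2,1\}$ for all $a\in\R^N$.
\end{proposition}

\subsection{The superharmonic case $n\ge2$}

Here $2-N\le\alpha<0$, so $-\Delta|x|^\alpha$ is a nonnegative measure which charges every neighborhood of the origin. Also $\Phi=(H_0)_+*|x|^\alpha$. The function $(H_0)_+$ is bounded and compactly supported, and it has a positive lower bound on $B_{1/2}$. Therefore $\Phi$ is radial, continuous and superharmonic, and $-\Delta\Phi$ has a positive lower bound on $B_{1/4}$. This proves Proposition \ref{key} for $n\ge2$.

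\subsection{An auxiliary inequality for $n<2$}

For the rest of this section $n<2$. By \eqref{s} we have $s^2=k+(2-n)s>k$. Since $k<\upsilon\le\tau<j_{1,1}^2<16$, it follows that
\begin{equation}\label{k4s}
k<4s .
\end{equation}
We write $y=T(x)$ and $R=|y|=r^s$, and we put
\[
q=\frac ns,\qquad\beta=1+\frac k{s^2}=q+2-\frac2s,\qquad\vartheta=1-\frac ks,\qquad\gamma=s\beta-N=(s-1)\vartheta .
\]
Then $0<q<\beta<2$, and
\begin{equation}\label{change}
s\,dm=R^{q-N}dy,\qquad s\,r^{2s-2}dm=R^{\beta-N}dy=s\,r^\gamma dx .
\end{equation}
We also need the function
\[
t=\rho\,r^{1-s}=\big|x-a|x|^{1-s}\big| ,
\]
which equals $r$ when $a=0$. For $b=|a|$ define
\[
\mathcal J(b)=\int_{\R^N}\min\{1,\rho^{-2}\}\,(1-t^2)_+\,R^{\beta-N}dy,\qquad
\Gamma(b)=2\int_0^1v^{1+q}\phi_q(b/v)\,dv .
\]

\begin{lemma}\label{J}
If $s\le k$, then $\mathcal J(b)\le\mathcal J(0)$. If $s>k$, then $\mathcal J(b)\le\mathcal J(0)+\frac{3s}{4k}\Gamma(b)$.
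\end{lemma}

\begin{proof}
Let $a=be_1$ with $b>0$, write $x=(x_1,x')$, and put $D_\ell=\{x:t<\ell\}$. By \eqref{change},
\begin{equation}\label{layer}
\mathcal J(b)\le s\int_0^1\Big(\int_{D_\ell}r^\gamma dx\Big)2\ell\,d\ell,
\end{equation}
with equality for $b=0$.

\smallskip\noindent{\sl Step 1: the sections of $D_\ell$.}
We have $|x'|<\ell$ on $D_\ell$. Fix $x'$ with $0<|x'|<\ell$, and put
\[
w=\sqrt{\ell^2-|x'|^2},\qquad\varphi(x_1)=b|x|^{1-s}.
\]
The section of $D_\ell$ over $x'$ is $\{x_1:|x_1-\varphi(x_1)|<w\}$. The function $\varphi$ is positive, even and decreasing in $|x_1|$. Let $z>0$ solve $z=\varphi(w+z)$, so that $z\le\varphi(w)=b\ell^{1-s}$.

If $x_1\ge z+w$, then $x_1-\varphi(x_1)\ge w$. If $x_1\le z-w$, then either $x_1\le-w$, or $|x_1|\le z+w$ and so $\varphi(x_1)\ge z$. In both cases $x_1-\varphi(x_1)\le-w$. Thus the section is contained in $(z-w,z+w)$, and consequently
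\begin{equation}\label{vol}
|D_\ell|\le|B_\ell| .
\end{equation}
If $s\le k$, then $\gamma\le0$, so \eqref{vol} gives $\int_{D_\ell}r^\gamma dx\le\int_{B_\ell}r^\gamma dx$. The first assertion follows from \eqref{layer}.

\smallskip\noindent{\sl Step 2: a lower bound for $\Gamma$.}
Now let $s>k$. From $0<n=2+k/s-s$ we get $s<3$. Hence $k\in\{1,2\}$, $0<\vartheta<1-k/3$ and $0<\gamma<2$. Put $A=N-\vartheta=k+k/s$, so that $s(N-q)=(s-1)(A+2)$.

For $b\le1$ we split the integral defining $\Gamma$ at $v=b$ and use Lemma \ref{balls}:
\[
\Gamma(b)\ge\frac{(N-q)b^2}{Nq}\Big(1-b^q+\frac{\max\{q,1\}}{2+q}\,b^q\Big)\ge\frac{(N-q)b^2}{3Nq}.
\]
Since $\Gamma$ is nondecreasing, it suffices to prove that
\begin{equation}\label{goal}
\mathcal J(b)-\mathcal J(0)\le\frac{s(s-1)(A+2)}{4kNn}\min\{b^2,1\}.
\end{equation}

\smallskip\noindent{\sl Step 3: the case $b\le1$.}
As $\gamma>0$, the integral of $r^\gamma$ over $(z-w,z+w)$ increases with $z\ge0$. So Step 1 gives
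\[
\int_{D_\ell}r^\gamma dx\le\Psi(b\ell^{1-s}e_1),\qquad\text{where}\quad\Psi(\xi)=\int_{B_\ell(\xi)}r^\gamma dx .
\]
The function $\Psi$ is radial, and since $\gamma<2$,
\[
\Delta\Psi(\xi)=\gamma(N+\gamma-2)\int_{B_\ell(\xi)}r^{\gamma-2}dx\le\gamma\ell^{N+\gamma-2}.
\]
Because $N+\gamma=n-2+2s$, it follows that
\[
\int_{D_\ell}r^\gamma dx\le\int_{B_\ell}r^\gamma dx+\frac{\gamma b^2}{2N}\ell^{n-2}.
\]
By \eqref{layer},
\[
\mathcal J(b)-\mathcal J(0)\le\frac{s(s-1)\vartheta}{Nn}\,b^2 .
\]
This implies \eqref{goal}, since $4k\vartheta<4k(1-k/3)=8/3<A+2$.

\smallskip\noindent{\sl Step 4: the case $b\ge1$.}
We have $r^\gamma=(\rho/t)^\vartheta$, so $\min\{1,\rho^{-2}\}r^\gamma\le t^{-\vartheta}$. The function $t^{-\vartheta}(1-t^2)_+$ is nonincreasing in $t$. Hence \eqref{vol} gives, with $A'=N+\gamma=A+s-k>N$,
\begin{align*}
\mathcal J(b)-\mathcal J(0)&\le s\int_0^1(r^{-\vartheta}-r^\gamma)(1-r^2)r^{N-1}dr\\
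&=\frac{2s(s-k)(A+A'+2)}{A(A+2)A'(A'+2)}\le\frac{2s(s-k)(A+N+2)}{A(A+2)N(N+2)} .
\end{align*}
The quotient of this bound by the right-hand side of \eqref{goal} is
\[
\frac{8kn(s-k)(A+N+2)}{(N+2)(s-1)A(A+2)^2}.
\]
If $k=1$, then $n<A$ and $A>4/3$, so the quotient is at most $2(A+4)/(A+2)^2<1$. If $k=2$, then $n<1$ and $A>2$, so it is at most $16(A+5)/\big(5A(A+2)^2\big)<7/10$.
\end{proof}

\subsection{Proof of Proposition \ref{key} for $n<2$}

Put
\[
\chi(\rho)=\frac{p(\rho)}\rho,\qquad\sigma(\rho)=\frac{\rho p'(\rho)}{p(\rho)} .
\]
Thus $\sigma(\rho)=S(\rho^{1/s})$ for $\rho\le1$, and $\sigma(\rho)=0$ for $\rho\ge1$. On $(0,1)$ we use the two finite positive measures
\[
dM=-(\chi^2)'(u)\,du=2\chi^2(1-\sigma)\frac{du}u,\qquad d\lambda=2p(u)^2u^{q-1}du .
\]
Fix $a\ne0$ and set
\[
\delta(u)=u^\beta\phi_\beta(|a|/u),\qquad G=\int_0^1\phi_q(|a|/u)\,\sigma(u)\,d\lambda(u).
\]

\smallskip\noindent{\sl Step 1: splitting of $\Phi$.}
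We have $DT=r^{s-1}\big(I+(s-1)\theta\otimes\theta\big)$. With $\kappa=1+(s^2-1)(\theta\cdot\omega)^2\in[1,s^2]$, this gives
\begin{equation}\label{grad}
|\nabla_x\rho|^2=r^{2s-2}\kappa,\qquad|\nabla_x\omega|^2=r^{2s-2}\rho^{-2}(k+s^2-\kappa).
\end{equation}
Therefore
\[
H_a=r^{2s-2}\big[\kappa p'^2+(s^2-\kappa)\chi^2\big]+k\,r^{2s-2}\chi^2(1-t^2)+\Lambda(1-p^2),
\]
where $p$, $p'$ and $\chi$ are evaluated at $\rho$. The first and third terms are nonnegative. By \eqref{change}, $s\Phi(a)\le E_1(a)+E_2(a)+E_3(a)$, where
\begin{gather*}
E_1=\int\big[\kappa p'^2+(s^2-\kappa)\chi^2\big]R^{\beta-N}dy,\\
E_2=k\int\chi^2(1-t^2)_+R^{\beta-N}dy,\qquad E_3=\Lambda\int(1-p^2)R^{q-N}dy .
\end{gather*}
Equality holds for $a=0$, since then $\kappa=s^2$ and $t=r$. By the layer cake formula and \eqref{scal},
\begin{equation}\label{E3}
E_3(a)-E_3(0)=-\Lambda G .
\end{equation}

\smallskip\noindent{\sl Step 2: the term $E_1$.}
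The matrix field $\mathcal A(y)=R^{\beta-N}\big(I+(s^2-1)\theta\otimes\theta\big)$ belongs to $W^{1,1}_{loc}(\R^N)$, since $\beta>1$. It satisfies
\[
\operatorname{div}\mathcal A=\big(s^2(\beta-1)-k\big)R^{\beta-N-1}\theta=0,\qquad\operatorname{tr}\mathcal A=s^2\beta R^{\beta-N}.
\]
Let $V(u)=\int_{B_u(a)}R^{\beta-N}dy=u^\beta/\beta-\delta(u)$. The divergence theorem for the vector field $\mathcal A(y)(y-a)$ gives
\[
\int_{\partial B_u(a)}\kappa R^{\beta-N}=\frac{s^2\beta}u\,V(u).
\]
The bracket in $E_1$ equals $s^2\chi^2-\kappa\chi^2(1-\sigma^2)$. We use polar coordinates about $a$ and integrate the first term by parts. There are no boundary terms, because $\beta<2$. We obtain
\[
E_1(a)=s^2\int_0^\infty V\chi^2(1-\sigma)\big[2-\beta(1+\sigma)\big]\frac{du}u .
\]
Now $\beta(1+\sigma)-2\le2(\beta-1)\sigma$ and $s^2(\beta-1)=k$. Hence
\begin{equation}\label{E1}
E_1(a)-E_1(0)\le k\int_0^1\sigma\,\delta\,dM .
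\end{equation}

\smallskip\noindent{\sl Step 3: the term $E_2$.}
We write
\[
\chi(\rho)^2=\min\{1,\rho^{-2}\}+\int_0^1\mathbf 1_{\{\rho<u\}}\,dM(u).
\]
For $0<u<1$ we have
\[
\mathbf 1_{\{\rho<u\}}(1-t^2)_+\le(1-u^{2/s})\mathbf 1_{\{\rho<u\}}+\min\Big\{1,\frac{u^2}{\rho^2}\Big\}(u^{2/s}-t^2)_+ .
\]
Equality holds if $a=0$, since then $t=\rho^{1/s}$. By the scaling $y\mapsto uy$, the integral of the last term against $R^{\beta-N}dy$ is $u^{2+q}\mathcal J(|a|/u)$. With $j=\mathcal J-\mathcal J(0)$, it follows that
\begin{equation}\label{E2}
E_2(a)-E_2(0)\le-k\int_0^1(1-u^{2/s})\,\delta\,dM+k\mathcal R,
\end{equation}
where
\[
\mathcal R=j(|a|)+\int_0^1u^{2+q}j(|a|/u)\,dM(u).
\]

\smallskip\noindent{\sl Step 4: the remainder.}
If $s\le k$, then $\mathcal R\le0$ by Lemma \ref{J}. Let $s>k$. We have
\[
u^{2+q}\Gamma(|a|/u)=2\int_0^uv^{1+q}\phi_q(|a|/v)\,dv,\qquad1+M\big((v,1)\big)=\chi(v)^2 .
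\]
Thus Lemma \ref{J} and Fubini's theorem give
\[
k\mathcal R\le\frac{3s}4\int_0^1\phi_q(|a|/v)\,d\lambda(v).
\]
By \eqref{mass}, $\int_0^1d\lambda=s\Lambda/\upsilon$. An integration by parts, together with $\Lambda\ge2s$ and \eqref{s}, gives
\[
\int_0^1\sigma\,d\lambda=\int_0^1u^q\,d(p^2)=1-\frac{n\Lambda}{2\upsilon}=\frac{k+(2-n)\Lambda/2}\upsilon\ge\frac{s^2}\upsilon .
\]
Both $\sigma(v)$ and $\phi_q(|a|/v)$ are nonincreasing in $v$. Chebyshev's integral inequality therefore yields $G\ge\frac s\Lambda\int_0^1\phi_q(|a|/v)\,d\lambda$. Consequently
\begin{equation}\label{R}
k\mathcal R\le\tfrac34\Lambda G\qquad\text{if }s>k .
\end{equation}

\smallskip\noindent{\sl Step 5: conclusion.}
By the second inequality in \eqref{S},
\[
\sigma-(1-u^{2/s})\le\Big(1-\frac{2s}\Lambda\Big)\sigma\le\frac\Lambda{8s}\,\sigma .
\]
By the first one, $1-\sigma\le u^{2/s}$. Since $\phi_\beta\le\phi_q$ and $\beta-2+2/s=q$, this gives $\delta\,dM\le\phi_q(|a|/u)\,d\lambda$. Adding \eqref{E3}, \eqref{E1} and \eqref{E2}, we find
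\[
s\big(\Phi(a)-\Phi(0)\big)\le\Big(\frac k{8s}-1\Big)\Lambda G+k\mathcal R\le-\frac18\Lambda G .
\]
In the last step we used \eqref{k4s} and $\mathcal R\le0$ if $s\le k$, and \eqref{R} if $s>k$. Finally $G\ge\phi_q(|a|)\,s^2/\upsilon$, and Lemma \ref{balls} completes the proof. \hfill$\Box$

\section{The Szeg\H{o}--Weinberger inequality without symmetry}

In this section $\alpha<0$ and $\Omega^\sharp=B$. A Lipschitz domain is the interior of its closure. So two domains which agree up to a null set are equal.

\medskip\noindent{\sl Proof of Theorem \ref{stab}.}
Here $\mu_{1,\alpha}(B)=\upsilon$. We center the trial functions by the fixed point argument of \cite{W}. The map $a\mapsto\int_\Omega F_a\,dm$ is continuous, and $F_a\cdot a<0$ on $\Omega$ when $|a|$ is large. By Brouwer's theorem the map vanishes at some point $a$.

Put $D=\upsilon-\mu_{1,\alpha}(\Omega)$. We use the components of $F_a$ as test functions and sum. By \eqref{Phi0} and $m(\Omega)=m(B)$,
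\[
D\int_\Omega|F_a|^2dm\ge\Lambda\,m(\Omega)-\int_\Omega H_a\,dm\ge\Phi(0)-\Phi(a)+\int_\Omega(H_a)_-\,dm .
\]
Proposition \ref{key} shows that $D\ge0$. Since $|F_a|\le1$, it also gives
\begin{equation}\label{deficit}
c\min\{|a|^2,1\}+\int_\Omega(H_a)_-\,dm\le\frac Dn .
\end{equation}

Below, all constants depend only on $N$ and $\alpha$. Suppose that $\sqrt D<\eta<\eta_0$, with $\eta_0$ small. Then $|a|\le C\eta\le1$. For $r\ge1+|a|$ we have $\rho\ge1$, and so
\[
H_a=|\nabla_x\omega|^2-k\le k(1+C|a|)r^{-2}-k .
\]
This is clear if $n\ge2$. If $n<2$, it follows from \eqref{grad}, because $R/\rho\le1+|a|$ and $1-(\theta\cdot\omega)^2\le|a|^2$.

Hence $H_a\le-\eta$ for $r\ge1+C_1\eta$, with a suitable $C_1$. By \eqref{deficit}, $m(\Omega\setminus B_{1+C_1\eta})\le\eta/n$. Therefore
\[
m(\Omega\triangle B)=2m(\Omega\setminus B)\le C\eta .
\]
Letting $\eta\downarrow\sqrt D$ proves the theorem when $D<\eta_0^2$. If $D\ge\eta_0^2$, it follows from $m(\Omega\triangle B)\le2/n$. \hfill$\Box$

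\medskip\noindent{\sl Proof of Theorem \ref{main}(i).}
If $\upsilon\le\tau$, the claim follows from Theorem \ref{stab}. Otherwise $\mu_{1,\alpha}(B)=\tau$, and $n\le1$ because $\alpha\notin I_N$.

Let $\zeta(r)\in[0,1]$ be the proportion of $\partial B_r$ that lies in $\Omega$, and put
\[
\varrho(r)=\Big(n\int_0^r\zeta(v)v^{n-1}dv\Big)^{1/n}\le r .
\]
Since $n\le1$, we have $0\le\varrho'=\zeta\,(\varrho/r)^{1-n}\le1$ almost everywhere. The map $x\mapsto\varrho(|x|)$ carries the measure $m$ on $\Omega$ to the measure $v^{n-1}dv$ on $(0,1)$. With $h$ as in \eqref{h}, the Lipschitz function $u=h(\varrho(|x|))$ therefore has zero mean, and
\[
\int_\Omega|\nabla u|^2dm\le\int_0^1h'^2v^{n-1}dv=\tau\int_0^1h^2v^{n-1}dv=\tau\int_\Omega u^2dm .
\]
This proves \eqref{SW}.

Suppose that equality holds. Since $h'\ne0$ in $(0,1)$, we must have $\varrho'=1$ almost everywhere between $\inf_\Omega|x|$ and $\sup_\Omega|x|$. Thus $\zeta=1$ almost everywhere there, and $\Omega$ is a centered ball or shell. If $n<1$, then also $\varrho=r$ there, so $\Omega=B$. By Lemma \ref{threshold}, the remaining case $n=1$, $\tau<\upsilon$ occurs exactly when $N\ge5$. That shells with a small hole are then maximizers is shown in the next section. \hfill$\Box$

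\section{Break of optimality of the ball}

\noindent{\sl Proof of Theorem \ref{main}(ii) and end of the proof of (i).}
Let $n\ge1$ and $\tau<\upsilon$. The shell
\[
\Omega_\varepsilon=\{\varepsilon<r<(1+\varepsilon^n)^{1/n}\}
\]
has the same measure as $B$. Put $v=(r^n-\varepsilon^n)^{1/n}\in(0,1)$. If $Y$ is a spherical harmonic of degree $l$, the Rayleigh quotient of $f(v)Y(\theta)$ is
\[
\frac{\int_0^1\big[(r/v)^{2n-2}f'^2+l(l+N-2)r^{-2}f^2\big]v^{n-1}dv}{\int_0^1f^2v^{n-1}dv}.
\]
For $l=0$ the minimum over functions of zero mean is attained. Since $r>v$, it is larger than $\tau$ if $n>1$, and it equals $\tau$ if $n=1$. For $l\ge1$ the quotient is at least
\[
\upsilon_\varepsilon=\min_f\frac{\int_0^1\big[f'^2+k(v^n+\varepsilon^n)^{-2/n}f^2\big]v^{n-1}dv}{\int_0^1f^2v^{n-1}dv}.
\]
The embedding of $W^{1,2}((0,1),v^{n-1}dv)$ into $L^2((0,1),v^{n-1}dv)$ is compact. Together with Fatou's lemma, this shows that $\upsilon_\varepsilon\uparrow\upsilon>\tau$ as $\varepsilon\downarrow0$. So, for small $\varepsilon$, we have $\mu_{1,\alpha}(\Omega_\varepsilon)>\tau$ if $n>1$, and $\mu_{1,\alpha}(\Omega_\varepsilon)=\tau$ if $n=1$. \hfill$\Box$

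\medskip\noindent{\sl Proof of Theorem \ref{main}(iii).}
We use a long exponential horn whose tip contains the origin. For small $\varepsilon\in(0,\alpha/2)$, put
\[
L=2\varepsilon+\log\frac1\varepsilon,\qquad w(x_1)=\varepsilon\exp\big((x_1-2\varepsilon)_+\big),
\]
and let
\[
\Omega=\{-\varepsilon<x_1<L,\ |x'|<w(x_1)\}.
\]
This is a domain containing the origin, and $m(\Omega)\ge c(L-1)^\alpha\to\infty$ as $\varepsilon\to0$. By scaling, it suffices to bound $\mu_{1,\alpha}(\Omega)$ from below uniformly in $\varepsilon$. All constants below are independent of $\varepsilon$.

On $(\varepsilon,L)$ we have $0\le w'\le1$ and $w\le\min\{1,x_1\}$. So on $\Omega'=\Omega\cap\{x_1>\varepsilon\}$ the weight is comparable to $x_1^\alpha$. The function $P=x_1^\alpha w^{N-1}$ satisfies $P'\ge P$ on $(\varepsilon,L)$.

Given a function $u$ of finite energy on $\Omega$, let $v(x_1,z)=u(x_1,w(x_1)z)$ for $|z|<1$. Then $|\partial_1v|\le2|\nabla u|$ and $|\nabla_zv|\le|\nabla u|$. Let $\bar v(x_1)$ be the mean of $v$ with respect to $z$. After subtracting a constant from $u$, we may assume that $\bar v(L)=0$. Then
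\[
\int_\varepsilon^L\bar v^2P\le\int_\varepsilon^L\bar v^2P'\le2\int_\varepsilon^L|\bar v\bar v'|P,\qquad\text{whence}\qquad\int_\varepsilon^L\bar v^2P\le4\int_\varepsilon^L\bar v'^2P .
\]
Combining this with the Poincar\'e inequality in $\{|z|<1\}$, we get
\[
\int_{\Omega'}u^2dm\le C\int_{\Omega'}|\nabla u|^2dm .
\]

The tip $\Omega''=\Omega\cap\{x_1<2\varepsilon\}$ is the dilation by $\varepsilon$ of a fixed cylinder. That cylinder is mapped onto $B$ by a bi-Lipschitz map fixing the origin. Since $\mu_{1,\alpha}(B)>0$, it follows that $\mu_{1,\alpha}(\Omega'')\ge c\varepsilon^{-2}$. The ratio $m(\Omega'\cap\Omega'')/m(\Omega'')$ is positive and does not depend on $\varepsilon$. Therefore
\[
\int_{\Omega''}u^2dm\le C\int_{\Omega'\cap\Omega''}u^2dm+C\varepsilon^2\int_{\Omega''}|\nabla u|^2dm .
\]
Altogether $\int_\Omega u^2dm\le C\int_\Omega|\nabla u|^2dm$. Replacing $u$ by $u$ minus its weighted mean does not increase the left-hand side, so $\mu_{1,\alpha}(\Omega)\ge1/C$. \hfill$\Box$

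\medskip
Since the case $\alpha=0$ is Weinberger's theorem, the proof of Theorem \ref{main} is complete.

\section{Symmetric domains and positive exponents}

\noindent{\sl Proof of Theorem \ref{harm}.}
Let $\Omega^\sharp=B$. By Lemma \ref{threshold}, $\mu_{1,\alpha}(B)=\upsilon$. The vector $\int_\Omega g(r)\theta\,dm$ is fixed by the symmetry group, so it vanishes. Put $\Pi=\theta\otimes\theta$. The mass and energy matrices of the functions $g(r)\theta_i$ are positive definite, and they are given by
\[
\mathcal M=\int_\Omega g^2\,\Pi\,dm,\qquad\mathcal K=\int_\Omega\Big[g'^2\,\Pi+\frac{g^2}{r^2}(I-\Pi)\Big]dm .
\]
By the min-max principle,
\[
\sum_{j=1}^N\frac1{\mu_{j,\alpha}(\Omega)}\ge\operatorname{tr}(\mathcal K^{-1}\mathcal M).
\]
For $\Omega=B$ the two matrices are $c_0I$ and $\upsilon c_0I$, with $c_0>0$.

The matrix $Z=\int_\Omega\Pi\,dm-\int_B\Pi\,dm$ has trace zero. Since $s<1$, Lemma \ref{profile} gives $g\ge r^s\ge r$ in $B$. So the matrix $g'^2\Pi+(g^2r^{-2}-1)(I-\Pi)$ is nonnegative in $B$ and nonpositive outside $B$. Consequently
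\[
\mathcal K\le\upsilon c_0I-Z,\qquad\mathcal M=c_0I+Z+\int_{B\setminus\Omega}(1-g^2)\,\Pi\,dm\ge c_0I+Z .
\]
Let $z_1,\dots,z_N<\upsilon c_0$ be the eigenvalues of $Z$. As in \cite{HLT}, convexity and $\sum z_i=0$ give
\[
\operatorname{tr}(\mathcal K^{-1}\mathcal M)\ge\operatorname{tr}\big((\upsilon c_0I-Z)^{-1}\mathcal M\big)\ge\sum_{i=1}^N\frac{c_0+z_i}{\upsilon c_0-z_i}\ge\frac N\upsilon .
\]
Equality in the middle step forces $m(B\setminus\Omega)=0$, that is, $\Omega=B$. \hfill$\Box$

\begin{remark}
Two questions are not settled here. We do not know the sharp upper bound for $\mu_{1,\alpha}$ when $\alpha\in I_N$. We also do not know whether the inequality of Theorem \ref{harm} holds for arbitrary domains under the assumptions of Theorem \ref{stab}, as its Gaussian analogue does \cite{C2}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BP} L. Brasco, A. Pratelli, Sharp stability of some spectral inequalities, Geom. Funct. Anal. 22 (2012), 107--135.

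\bibitem{BC} F. Brock, F. Chiacchio, Isoperimetric bounds for weighted Steklov eigenvalues with radial weights, arXiv:2510.12631.

\bibitem{BCCM} F. Brock, F. Chiacchio, G. Croce, A. Mercaldo, Shape of extremal functions for weighted Sobolev-type inequalities, Adv. Nonlinear Anal. (2025), doi:10.1515/anona-2025-0103; arXiv:2311.01083.

\bibitem{C1} F. Chiacchio, A sharp Gaussian harmonic-mean inequality for Neumann eigenvalues of the Ornstein--Uhlenbeck operator, arXiv:2607.28328.

\bibitem{C2} F. Chiacchio, Sharp bounds for the harmonic mean of low Gaussian Neumann eigenvalues without symmetry, arXiv:2612.34477.

\bibitem{CdB} F. Chiacchio, G. di Blasio, Isoperimetric inequalities for the first Neumann eigenvalue in Gauss space, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 29 (2012), 199--216.

\bibitem{HLT} Y. He, Y. Li, Q. Tang, A proof of the Ashbaugh--Benguria conjecture for reciprocal sums of Neumann eigenvalues, arXiv:2606.08271.

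\bibitem{SWZ} X. Sun, K. Wang, A. Zhu, An isoperimetric inequality for Neumann eigenvalues with radial log-concave measures, arXiv:2608.08748.

\bibitem{S} G. Szeg\H{o}, Inequalities for certain eigenvalues of a membrane of given area, J. Rational Mech. Anal. 3 (1954), 343--356.

\bibitem{Wat} G. N. Watson, A Treatise on the Theory of Bessel Functions, 2nd ed., Cambridge University Press, 1944.

\bibitem{W} H. F. Weinberger, An isoperimetric inequality for the $N$-dimensional free membrane problem, J. Rational Mech. Anal. 5 (1956), 633--636.

\end{thebibliography}
\end{document}
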